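\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[4]
\newcommand{\oI}{\overline{I}}
\newcommand{\oP}{\overline{P}}
\newcommand{\uP}{\underline{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Inverter Dynamic Voltage Support on an Unknown Th\'evenin Grid: The Exact Limit of Static Grid Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal dynamic voltage support (DVS) depends on grid parameters that are unknown during a fault, whereas a grid code must prescribe one characteristic for all grids. This paper determines how much of the optimum a static code can guarantee, in the quasi-static positive-sequence model with current and active power limits. Consider Th\'evenin grids of arbitrary voltage and strength, with an impedance angle in an interval of midpoint $\varphi_0$ and a phase jump of at most $\eta<\min\{\varphi_0,90^\circ-\varphi_0\}$. The angle of the short-circuit current is then known up to some $\pm\Delta$. We prove that the best worst-case fraction of the optimal voltage is exactly $\cos\Delta$. An explicit code that remembers the pre-fault phase attains it, and for one inverter this code has a globally convergent implementation. With unknown R/X and no phase jump, the fraction is $1/\sqrt2$, while every Lipschitz droop curve guarantees zero. A second code attains the same $1/\sqrt2$ and extends to passive reciprocal networks of inverters that share a phase reference. Under an explicit bound, essentially on the resistive voltage drops, it converges from zero current to the global maximizer of a weighted sum of voltages plus a reactive power term. The weights are the current ratings, corrected by a state-dependent factor at power-limited inverters.
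\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{rid} codes require inverter-based resources to support the voltage during faults. They do so by fixing a characteristic, usually a droop curve from voltage magnitude to reactive current, which the inverter follows wherever it is installed. Such a rule can be far from optimal, and in deep sags it can cause loss of synchronism \cite{Goksu}.

Optimization-based dynamic voltage support (DVS) addresses these weaknesses. Camacho \emph{et al.} \cite{Camacho} maximize the voltage under the current limit. Guo, Pal and Jabr \cite{GPJ} add the active power and stability limits and find the global optimum for one inverter on a Th\'evenin grid. It has three stages, S1--S3, and computing it requires the grid voltage and impedance.

Another line of work dispenses with the grid model. Kawabe \emph{et al.} \cite{Kawabe} inject equal active and reactive currents on every grid. In \cite{GPJ2}, a perturb-and-observe search reaches the optimum of \cite{GPJ} for one inverter, provided that the iterates stay in an interval that depends on the unknown grid. Synchronism can be protected by frequency feedback \cite{Goksu} or by freezing the phase-locked loop (PLL) \cite{Taul}, but these methods come with no bound on the loss of voltage. Streitmatter \emph{et al.} \cite{SJZ} give a convergent model-based controller for one current-limited converter and prove that a Nash equilibrium exists for several.

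To our knowledge, the following questions remain open.
\begin{itemize}
\item The suboptimality of droop control is explained in \cite{GPJ}. Can it be repaired by choosing a better curve?
\item How close to the optimum can \emph{any} fixed characteristic come on an unknown grid, and which one comes closest?
\item Can a fixed characteristic solve a meaningful nonconvex DVS problem on a network with unknown, unequal R/X ratios?
\end{itemize}

This paper answers them in the quasi-static positive-sequence model. The contributions are as follows.
\begin{itemize}
\item Firstly, no Lipschitz droop curve guarantees a positive fraction of the optimum if R/X is uncertain and the sag may be arbitrarily deep (Theorem 1).
\item Secondly, on Th\'evenin grids of arbitrary voltage and strength with a bounded phase jump, the best guarantee of any static code is exactly $\cos\Delta$. Here $\pm\Delta$ is the uncertainty in the angle of the short-circuit current. This is the main result (Theorem 2).
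\item Thirdly, a code with no grid parameter globally maximizes a weighted sum of voltages plus a reactive power term on passive reciprocal networks, under either of two conditions on the network data (Theorems 3 and 4). The weights of power-limited inverters depend on the steady state.
\item Lastly, a two-state local controller implements both codes. It converges for one inverter at every sag depth, and on networks under the first condition (Theorem 5).
\end{itemize}

Several ingredients are borrowed. Holding the pre-fault phase is the idea behind PLL freezing \cite{Taul}, and a shared phase reference is used in angle droop \cite{Majumder}. Reading a local rule as the solution of an optimization problem follows \cite{Farivar,GPJ}, and certifying optimality by a concave Lagrangian follows \cite{Lavaei}. The network result also draws on adjoint networks \cite{Director}, on phase conjugation in antenna arrays \cite{Pon}, and on a norm property of complex symmetric matrices used in \cite{Yamamoto}.

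Section II states the problem and Section III treats droop control. Section IV gives the optimal code, and Section V turns to networks. Sections VI and VII present the controller and a numerical comparison. The proofs are in the appendices.

\section{Problem Statement}
\subsection{System and Inverter Modeling}
All quantities are per-unit positive-sequence phasors, with the factor $3/2$ of \cite{GPJ} absorbed. Conjugation is denoted by $^*$. Two assumptions are made throughout.

A1) The network is quasi-static and its frequency is constant. All inverters have the same reference frame rotating at this frequency. For one inverter, this is its latched pre-fault phase. Inverters at different buses need a common time signal.

A2) During the sag, the $N$ inverters see a linear network
\begin{equation}\label{net}
V=E+ZI,\qquad Z=R+jX,
\end{equation}
which is reciprocal ($Z=Z^T$) and passive ($R\succeq0$).

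Write $V_k=|V_k|e^{j\theta_k}$ and $E_k=|E_k|e^{j\delta_k}$. The currents are \emph{feasible} if
\begin{equation}\label{lim}
|I_k|\le\oI_k,\qquad \uP_k\le P_k:=\re(V_kI_k^*)\le\oP_k
\end{equation}
for all $k$, where $\oI_k>0$ and $\uP_k\le0<\oP_k$.

\subsection{Grid Modeling}
A Th\'evenin grid is the case $N=1$, with $E=V_ge^{j\delta}$, $Z=r+jx=ze^{j\varphi}$ and $0<\varphi<90^\circ$. The angle $\delta$ is the phase jump. Substituting $I=(V-E)/Z$ gives
\begin{equation}\label{power}
zP=|V|^2\cos\varphi-V_g|V|\cos(\theta+\varphi-\delta).
\end{equation}
Let $V^\star$ be the largest $|V|$ over all feasible currents. This is the optimum of \cite{GPJ}.\footnote{The constraint $|\theta-\delta|\le90^\circ$ of \cite{GPJ} is not imposed here. This does not change $V^\star$, because the maximizer given by Theorems 2 and 5 with $\Delta=0$ satisfies it.}

The class $\mathcal G$ consists of all Th\'evenin grids with
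\[
V_g>0,\quad z>0,\quad \varphi_1\le\varphi\le\varphi_2,\quad|\delta|\le\eta,
\]
where $0\le\varphi_1\le\varphi_2\le90^\circ$. Define
\begin{equation}
\varphi_0:=\frac{\varphi_1+\varphi_2}{2},\qquad
\Delta:=\frac{\varphi_2-\varphi_1}{2}+\eta .
\end{equation}
We assume $0\le\eta<\min\{\varphi_0,90^\circ-\varphi_0\}$, so that $\Delta<90^\circ$. The short-circuit current $E/Z$ has an angle within $\pm\Delta$ of $-\varphi_0$. The class with unknown R/X and no phase jump is denoted by $\mathcal G_0$. It has $\varphi_0=\Delta=45^\circ$.

\subsection{Grid Codes}
A \emph{static grid code} is any set $\Gamma$ of pairs $(V,I)\in\mathbb C^2$ that satisfy (\ref{lim}). It may depend on the inverter limits and on $\mathcal G$, but not on the particular grid. No regularity is required. A \emph{steady state} is a pair in $\Gamma$ that also satisfies (\ref{net}). The \emph{guarantee} of the code is
\begin{equation}
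\kappa(\Gamma):=\inf\,|V|/V^\star,
\end{equation}
where the infimum runs over all grids in $\mathcal G$ and all their steady states. We set $\kappa(\Gamma)=0$ if some grid has no steady state.

\section{Revisiting Droop Control}
A droop code sets the dq currents from the voltage magnitude:
\begin{equation}\label{droop}
I=h(|V|)\,e^{j\theta},\qquad h=I_{\rm d}+jI_{\rm q}.
\end{equation}
We allow any locally Lipschitz $h:(0,\infty)\to\mathbb C$ that respects (\ref{lim}), so the active current may also be scheduled freely.

\emph{Theorem 1:} Fix such an $h$. For almost every $Z$ with $r,x>0$ and every $\epsilon>0$, no steady state has $|V|\ge\epsilon V^\star$ once $V_g$ is small enough. In particular, every such droop code has $\kappa=0$ if $\varphi_1<\varphi_2$.

In a very deep sag, a high voltage requires $V/I\approx Z$. A curve can meet this requirement only for a one-dimensional set of impedances. Retuning the curve therefore cannot help.

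\section{Optimal Grid Code}
\subsection{The Code}
Introduce the rotated coordinates
\begin{equation}\label{rot}
e^{j\varphi_0}V=a+jb,\qquad e^{j\varphi_0}I=p-jq ,
\end{equation}
in which $P=ap-bq$. The component $p$ lies along the nominal direction of the short-circuit current. At each measured voltage $V\ne0$, the proposed code allows the solutions of
\begin{equation}\label{codeA}
\begin{aligned}
\textbf{Code A:}\quad\max_{p,q}\ \ &p\\
\text{s.t.}\ \ &p^2+q^2\le\oI^2,\quad \uP\le ap-bq\le\oP .
\end{aligned}
\end{equation}
Here $a$ and $b$ are treated as constants. In the normal range $a>0$, $b\ge0$, the code has three stages, which parallel those of \cite{GPJ}.
\begin{itemize}
\item S1 ($a\oI\le\oP$): the full current is injected at the fixed angle $-\varphi_0$, as with a frozen PLL.
\item S2 ($a\oI>\oP$, $b>0$): the full current is retarded until $P=\oP$.
\item S3 ($a\oI>\oP$, $b=0$): the inverter delivers $\oP$ and injects only the reactive current that holds $\theta=-\varphi_0$.
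\end{itemize}

\subsection{Optimality Analysis}
\emph{Theorem 2:} For the class $\mathcal G$ of Section II-B,
\begin{equation}
\max_\Gamma\ \kappa(\Gamma)=\cos\Delta .
\end{equation}
More precisely, the following statements hold.
\begin{enumerate}
\item Every static grid code has $\kappa(\Gamma)\le\cos\Delta$.
\item Let any number of inverters, with arbitrary individual limits, be connected to the same bus of a grid in $\mathcal G$, and let each follow Code A. Then a steady state exists, and every steady state satisfies
\begin{equation}\label{ratio}
\frac{|V|}{V^\star}\ge\frac{V_g\cos\Delta+z\sum_kp_k}{V_g+z\sum_kp_k}\ge\cos\Delta ,
\end{equation}
where $V^\star$ is their joint optimum.
\end{enumerate}

The theorem can be interpreted as follows.
\begin{itemize}
\item Only one angle matters. If $\Delta=0$, Code A is exactly optimal in all three stages, although it knows neither the sag depth nor the grid strength.
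\item With no knowledge of the impedance and no phase jump, remembering the pre-fault phase raises the guarantee from $0$ to $70.7\%$. If R/X lies between $0.2$ and $1$ and the phase jump is at most $10^\circ$, the guarantee is $89\%$.
\item The feasible equilibria of any time-invariant controller that sees only its terminal phasors form a code. Part 1) therefore also limits the worst equilibrium of an adaptive controller. Such a controller may avoid that equilibrium by probing, as in \cite{GPJ2}. Once at rest, however, it cannot detect a change of grid that leaves $V$ and $I$ unchanged.
\item The hard grids in Part 1) have $\oP\ll V_g^2/z$ and $\oI\gg V_g/z$, which is the regime of S3. If $V_g$ and $z$ are restricted so as to exclude them, a better guarantee may be possible.
\end{itemize}

\section{Extension to Networks}
\subsection{The Conjugate Code}
In this section $\varphi_0=45^\circ$, and (\ref{rot}) is applied at every bus. For $a>0$, define
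\begin{equation}\label{codeB}
\textbf{Code B:}\quad\max_{p,q}\ ap+bq\quad\text{s.t. the constraints of (\ref{codeA})}.
\end{equation}
In the dq frame of the terminal voltage, for $|\theta|<45^\circ$, it reads
\[
I_{\rm d}=\med\Big\{\frac{\uP}{|V|},\,-\oI\sin2\theta,\,\frac{\oP}{|V|}\Big\},\quad
I_{\rm q}=-\sqrt{\oI^2-I_{\rm d}^2},
\]
where $\med$ is the median. When no power limit binds, $I=-j\oI e^{-j\theta}$, so the current mirrors the phase of the voltage.

\emph{Proposition 1:} On $\mathcal G_0$, Code B also attains the optimal guarantee $1/\sqrt2$.

A steady state of a network is a solution of (\ref{net}) in which every inverter has $a_k>0$ and obeys (\ref{codeB}). We say that an inverter is in S1 if neither power limit binds, in S3 if $b_k=0$ and $P_k=\oP_k$, and in S2 otherwise. Define
\begin{equation}\label{gains}
\alpha_k:=a_k/p_k,\qquad\beta_k:=b_k/q_k .
\end{equation}
If $b_k=0$, we take $\beta_k:=\alpha_k$ in S1 and $\beta_k:=0$ in S3. Lemma 1 in Appendix B shows that these ratios are well defined.

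\subsection{Optimality Analysis via Reverse Engineering}
Let
\[
Q_g:=-\im\sum\nolimits_kE_kI_k .
\]
By reciprocity, $Q_g$ is the additional reactive power delivered to the voltage sources of the grid, when these are in phase with the reference. Given a steady state, fix the weights $w_k:=2|V_k|/(\alpha_k+\beta_k)$ and consider the nonconvex program
\begin{equation}\label{NDVS}
\textbf{N-DVS:}\quad\max_I\ \sum\nolimits_kw_k|V_k|+Q_g\quad\text{s.t. (\ref{net}), (\ref{lim})}.
\end{equation}
Define also the real symmetric matrix
\begin{equation}
H:=\begin{bmatrix}\diag\alpha-R&-X\\-X&\diag\beta+R\end{bmatrix}.
\end{equation}
The condition $H\succeq0$ says that the linear loop $\dot p_k=a_k-\alpha_kp_k$, $\dot q_k=b_k-\beta_kq_k$ is stable.

\emph{Theorem 3:} Consider a steady state of Code B with $H\succeq0$ on any network satisfying A2, and let $c_k:=|\cos2\theta_k|$.
\begin{enumerate}
\item The steady state is a global optimum of N-DVS. It is the only one if $H\succ0$.
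\item The weights satisfy $w_k=\oI_k$ in S1, $c_k\le w_k/\oI_k\le1/c_k$ in S2, and $w_k=2\oP_k/|V_k|$ in S3.
\item If no inverter is in S3, the optimality gap for the fixed objective $\sum_k\oI_k|V_k|+Q_g$ is at most
\begin{equation}\label{gap}
\sum_{k\text{ in S2}}\oI_k|V_k|\,\frac{(1-c_k)^2}{2c_k}.
\end{equation}
\end{enumerate}

The gap (\ref{gap}) is of fourth order in the angles. An inverter with $|\theta_k|\le10^\circ$ contributes less than $0.002\,\oI_k|V_k|$.

The S1 weight and the code are both forced by the requirement of grid independence. Suppose that a pair $(V,I)$, with $V\neq0$, $|I|=\oI$ and slack power limits, maximizes $w|V|+Q_g$ with $w\ge0$ on the grid $(V-ZI,Z)$ for every $Z$ in an open set. Stationarity in the phase of $I$ gives
\[
\re\big[ZI(I+jwe^{-j\theta})\big]=\re(VI)
\]
for all these $Z$. Hence $I=-jwe^{-j\theta}$ and $w=\oI$.

\subsection{Conditions on the Network Data}
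Write $t^\pm:=\max\{\pm t,0\}$ and $\hat R_{kl}:=R_{kl}^++2R_{kl}^-+2X_{kl}^-$. When the entries of $R$ and $X$ are nonnegative, $\hat R=R$. The sign $\ge$ between matrices is meant entrywise. Consider two conditions.

C1) For every $k$,
\begin{equation}\label{C1}
\sum\nolimits_l\hat R_{kl}\oI_l<|E_k|\sin(30^\circ-|\delta_k|).
\end{equation}

C2) $R\succ0$, the off-diagonal entries of $R^{-1}$ are nonpositive, and $R^{-1}X\ge0$. Also, $E_k\ne0$ and $|\delta_k|<45^\circ$ for every $k$.

\emph{Theorem 4:} Under C1, Code B has a steady state with $H\succ0$. Under C2, it has a steady state, and every steady state has $H\succ0$.

C1 permits any topology, unequal R/X ratios and arbitrarily large positive reactances. For one inverter with $\delta=0$, it reads $r\oI<V_g/2$. This is within a factor of two of the condition $r\oI<V_g$ that saturated reactive droop needs to stay synchronized \cite{GPJ}.

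C2 places no limit on the sag depth. Its matrix conditions hold for every RL network with a common ratio $R/X>0$. They also hold for every shunt-free radial feeder of lossy lines whose R/X ratio does not decrease away from the source (Appendix C).

\section{Implementation}
Each inverter sets $p-jq=me^{-j\omega}$, with $m\in[0,\oI]$ and $\omega\in[0,\pi/2]$, and runs
\begin{subequations}\label{ctrl}
\begin{align}
\tau\dot m&=\med\{-m,\ b,\ \oI-m\},\\
\tau\dot\omega&=\med\{-\omega,\ u,\ \pi/2-\omega\},\\
u&=\med\{P-\oP,\ \omega_{\rm ref}-\omega,\ P-\uP\}.
\end{align}
\end{subequations}
Here $\omega_{\rm ref}=0$ for Code A and $\omega_{\rm ref}=\arg(a+jb)$ for Code B. Angles are in radians, and each inverter may choose its own $\tau>0$. The current rises while the voltage leads the angle $-\varphi_0$ and falls while it lags. No stage decision, estimation or probing is needed.

\emph{Theorem 5:} The closed loop (\ref{net}), (\ref{ctrl}) has the following properties.
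\begin{enumerate}
\item Let one inverter use Code A on any grid in $\mathcal G$, or Code B on any grid in $\mathcal G_0$. Then all trajectories converge to one equilibrium, which is a steady state of the code.
\item Let $N$ inverters use Code B under C1. Then all trajectories with every $\omega_k(0)\in[15^\circ,75^\circ]$ converge exponentially to one steady state, which is the unique global optimum of N-DVS.
\end{enumerate}

The current limit holds at all times. The power limits are guaranteed only in the steady state, so the dc link must absorb the transient mismatch.

\section{Numerical Results}
Table \ref{tab} evaluates the three test cases of \cite{GPJ}, with $z=0.1$, $r/x=2$, $\oI=1.5$ and $\delta=0$. The entries solve the steady-state equations; they are not time-domain simulations. Both codes use $\varphi_0=45^\circ$, so they have no information about the impedance. Code A is within about $2\%$ of the optimum in every case, and Code B is within $8\%$.

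\begin{table}[h]
\centering
\caption{Steady-State Voltage Magnitude (pu)}\label{tab}
\begin{tabular}{lccc}
\hline\hline
&Case A&Case B&Case C\\\hline
$V_g$&0.40&0.40&0.08\\
$\oP$&0.9656&0.3816&0.0924\\\hline
Optimum with known grid&0.550&0.516&0.156\\
Code A&0.544&0.516&0.153\\
Code B&0.509&0.509&0.153\\
Saturated reactive droop&0.444&0.444&no steady state\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}
For the Th\'evenin classes considered here, the best guarantee of a static grid code is the cosine of the uncertainty in the angle of the short-circuit current. The analysis shows that
\begin{enumerate}
\item a Lipschitz curve driven by the voltage magnitude alone has no positive guarantee when R/X is uncertain;
\item a remembered phase suffices for the best guarantee, and the voltage angle tells the inverter when to reduce its current.
\end{enumerate}
Under C1 or C2, the conjugate code also solves the network problem N-DVS globally. Convergence for several inverters is proved only for Code B under C1. Line transients, frequency drift and negative-sequence currents are outside the model.

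\appendices
\section{Proofs of Theorem 1 and Theorem 2}
\subsection{Proof of Theorem 1}
The set $\{v/h(v):v>0,\ h(v)\ne0\}$ is a locally Lipschitz image of a subset of the line, so it has zero area. Fix $Z$ outside it and let $m_0:=\min\{\oI,(\oP/r)^{1/2}\}$. The current $I=-jm_0e^{j\delta}$ has $P=rm_0^2$ and is feasible. Thus
\[
V^\star\ge|V_g+xm_0-jrm_0|\ge zm_0
\]
for every $V_g$. On $[\epsilon zm_0,\infty)$, the function $|v-Zh(v)|$ is continuous and positive, and it tends to infinity. It therefore has a positive minimum. A steady state with $|V|=v$ requires $|v-Zh(v)|=V_g$. If $V_g$ is below that minimum, then $v<\epsilon zm_0\le\epsilon V^\star$. \qed

\subsection{Proof of Theorem 2}
\emph{Proof of Part 1):} Suppose $\kappa:=\kappa(\Gamma)>\cos\Delta$. By shrinking $[\varphi_1,\varphi_2]$ slightly about $\varphi_0$ if necessary, we may assume $0<\varphi_1$ and $\varphi_2<90^\circ$. We shall find one pair in $\Gamma$ that is a steady state on too many grids.

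\textbf{A bound on the optimum.} The voltage $V=(V_g/\cos\varphi)e^{j(\delta-\varphi)}$ has $P=0$ by (\ref{power}), and it needs $|I|=V_g\tan\varphi/z$. Hence
\begin{equation}\label{statcom}
V^\star\ge V_g/\cos\varphi\quad\text{if}\quad V_g\tan\varphi\le z\oI .
\end{equation}

\textbf{A limiting steady state.} Let $(V_n,I_n)$ be a steady state on the grid $V_g=n^3$, $z=n^4$, $\delta=-\eta$, $\varphi=\varphi_2$. Put $v_n:=V_n/n^3$ and $i_n:=nI_n$. Then
\[
v_n=e^{-j\eta}+e^{j\varphi_2}i_n,\qquad\re(v_ni_n^*)\le\oP/n^2 .
\]
By (\ref{power}), $|v_n|^2\cos\varphi_2-|v_n|\le\oP/n^2$, so the sequence is bounded. Pass to a subsequence with limit $(v,i)$. Then $\re(vi^*)\le0$, and (\ref{statcom}) gives $|v|\cos\varphi_2\ge\kappa>0$. Let $\theta:=\arg v$.

\textbf{Grids that share it.} Suppose that $(\delta,\varphi)$ is allowed in $\mathcal G$, that $e^{j\delta}$ and $e^{j\varphi}i$ are linearly independent over $\mathbb R$, and that
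\begin{equation}\label{cone}
v=se^{j\delta}+\zeta e^{j\varphi}i,\qquad s,\zeta>0 .
\end{equation}
Then $v_n=s_ne^{j\delta}+\zeta_ne^{j\varphi}i_n$ with $(s_n,\zeta_n)\to(s,\zeta)$. For large $n$, the pair $(V_n,I_n)$ is thus also a steady state on the grid with these angles and with $V_g=s_nn^3$, $z=\zeta_nn^4$. This grid satisfies the hypothesis of (\ref{statcom}). Letting $n\to\infty$, and using (\ref{power}) with $\re(vi^*)\le0$, we obtain
\begin{equation}\label{key}
\kappa\le\frac{|v|\cos\varphi}{s}\le\cos(\theta+\varphi-\delta).
\end{equation}
For the original angles, (\ref{key}) holds with $s=1$, and no independence is needed.

\textbf{Contradiction.} For the original angles, (\ref{key}) gives $\cos(\theta+\varphi_0+\Delta)>\cos\Delta$. We may therefore take
\begin{equation}\label{range}
-\varphi_0-2\Delta<\theta<-\varphi_0 .
\end{equation}
Since $\eta<\varphi_0$ and $\varphi_2+\Delta<180^\circ$, this implies $-180^\circ<\theta+\eta<0$. Consequently $e^{j\varphi_2}i=v-e^{-j\eta}$ has an argument $\chi_0\in(-\eta-180^\circ,\theta)$. For $t\in[0,1]$, set
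\[
\delta(t)=-\eta+2\eta t,\qquad\varphi(t)=\varphi_2-(\varphi_2-\varphi_1)t,
\]
and $\chi(t)=\chi_0+\varphi(t)-\varphi_2$. Then $\chi(t)<\theta<\delta(t)$, and both gaps are nondecreasing in $t$. As long as $\delta(t)-\chi(t)<180^\circ$, the representation (\ref{cone}) holds with
\[
s=|v|\,\frac{\sin(\theta-\chi(t))}{\sin(\delta(t)-\chi(t))}.
\]
If $\delta(t)-\chi(t)$ reaches $180^\circ$ at some $t\le1$, then $s\to\infty$, which contradicts (\ref{key}). Otherwise (\ref{key}) holds at $t=1$ and gives $\kappa\le\cos(\theta+\varphi_0-\Delta)$. By (\ref{range}), this angle lies in $(-3\Delta,-\Delta)$. Since $\Delta<90^\circ$, its cosine is below $\cos\Delta$, which is again a contradiction. \qed

\emph{Proof of Part 2):} Let $\ell(y):=\re(e^{j\varphi_0}y)$ and $J:=E/Z$, so that $V/Z=J+\sum_kI_k$. Code A always gives $p_k\ge0$, because zero current is admissible. Whenever all $p_k\ge0$,
\begin{equation}\label{pos}
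\ell(V/Z)\ge|J|\cos\Delta+\sum\nolimits_kp_k>0 .
\end{equation}

\textbf{Existence.} Let $\Omega$ be the product of the half discs $\{p_k\ge0,\ |I_k|\le\oI_k\}$. By (\ref{pos}), $V\ne0$ on $\Omega$. For $V\ne0$, the convex constraint set in (\ref{codeA}) has a strictly feasible point, namely a small current in phase with $V$. It thus varies continuously with $V$. By Berge's theorem, the map from $I\in\Omega$ to the maximizers at the resulting voltage has a closed graph. Its values are nonempty convex subsets of $\Omega$. Kakutani's theorem gives a steady state.

\textbf{Guarantee.} Let $(V',I')$ be optimal and put $t:=V^\star/|V|\ge1$. Choose $\lambda$ with $|\lambda|=1$ and $\lambda V'=tV$. At the voltage $V$, the current $\lambda I'_k$ has power $P'_k/t\in[\uP_k,\oP_k]$. It is therefore admissible in (\ref{codeA}), and $\ell(\lambda I'_k)\le p_k$. Hence
\[
t\,\ell(V/Z)=\ell(\lambda J)+\sum\nolimits_k\ell(\lambda I_k')\le|J|+\sum\nolimits_kp_k .
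\]
Combining this with (\ref{pos}) and $|J|=V_g/z$ gives (\ref{ratio}). \qed

\section{Proofs of Proposition 1 and Theorem 3}
\subsection{Preliminaries}
With $e^{j\varphi_0}E=a^0+jb^0$, equation (\ref{net}) becomes
\begin{equation}\label{real}
a=a^0+Rp+Xq,\qquad b=b^0+Xp-Rq .
\end{equation}

\emph{Lemma 1:} Let $a>0$ and let $(p,q)$ solve (\ref{codeB}). Then $p>0$, and (\ref{gains}) defines $\alpha>0$ and $\beta\ge0$ with $a=\alpha p$ and $b=\beta q$. Moreover,
\begin{equation}\label{slack}
\begin{gathered}
\beta>0\Rightarrow|I|=\oI,\\
\alpha>\beta\Rightarrow P=\oP,\qquad\alpha<\beta\Rightarrow P=\uP,
\end{gathered}
\end{equation}
and $w=2|V|/(\alpha+\beta)$ satisfies Part 2) of Theorem 3.

\emph{Proof:} If $b=0$, then $p=\min\{\oI,\oP/a\}$. Either $P=\oP$, or $p=\oI$ and $q=0$. All claims follow directly.

The problem is invariant under $(b,q)\mapsto(-b,-q)$, so it remains to treat $b>0$. Let $\vartheta:=\arg(a+jb)=\theta+45^\circ\in(0,90^\circ)$. In the local dq frame the objective is $|V|(I_{\rm d}\cos2\vartheta-I_{\rm q}\sin2\vartheta)$, and the power limits involve only $I_{\rm d}$. Thus $I_{\rm d}+jI_{\rm q}=\oI e^{-j\sigma}$ with $\sigma\in[0,180^\circ]$, and the objective equals $\oI|V|\cos(2\vartheta-\sigma)$.

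The admissible $\sigma$ form an interval containing $90^\circ$, and the maximizer is its point nearest to $2\vartheta$. So $\sigma$ lies between $2\vartheta$ and $90^\circ$. Also, $\sigma>2\vartheta$ implies $P=\oP$, and $\sigma<2\vartheta$ implies $P=\uP$.

Now $p-jq=\oI e^{-j\omega}$, where $\omega=\sigma-\vartheta$ lies between $\vartheta$ and $90^\circ-\vartheta$. Hence $p,q>0$ and
\[
\frac\beta\alpha=\frac{\tan\vartheta}{\tan\omega},\qquad w=\oI\,\frac{\sin2\omega}{\sin\sigma}.
\]
The first identity gives (\ref{slack}). In the second, both sines lie in $[\sin2\vartheta,1]=[\cos2\theta,1]$, and they are equal if $\sigma=2\vartheta$. \qed

\subsection{Proof of Proposition 1}
A steady state exists by Theorem 4, since every grid in $\mathcal G_0$ satisfies C2. At any steady state, (\ref{real}) gives $(\beta+r)q=b^0+xp>0$. So $q>0$ and $b\ge0$. Write $p-jq=|I|e^{-j\omega}$ with $0<\omega<90^\circ$. The angle of $ZI$ is $\varphi-45^\circ-\omega\in(-135^\circ,45^\circ)$.

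\emph{i).} Let $b>0$ and $\omega\le45^\circ+\varphi$. Then $|I|=\oI$ and $\re(ZI)\ge0$, so
\[
|V|^2\ge V_g^2+z^2\oI^2\ge\tfrac12(V_g+z\oI)^2\ge\tfrac12(V^\star)^2 .
\]

\emph{ii).} In all other cases, $P=\oP$ and $|\theta+\varphi|\le45^\circ$. For $b=0$, this follows from $\theta=-45^\circ$ and $q>0$. For $b>0$ and $\omega>45^\circ+\varphi$, we have $\im(ZI)<0$, so $\vartheta<45^\circ<\omega$ and $P=\oP$ by Lemma 1. Positivity of $P$ then gives $\vartheta+\omega<90^\circ$, and hence $-45^\circ<\theta+\varphi<0$.

By (\ref{power}), $|V|^2\cos\varphi-V_g|V|/\sqrt2\ge z\oP$. A voltage with $|V'|=t|V|$ and $t\ge\sqrt2$ would need
\[
zP'\ge t^2|V|^2\cos\varphi-tV_g|V|\ge t^2z\oP>z\oP .
\]
Therefore $V^\star<\sqrt2\,|V|$. \qed

\subsection{Proof of Theorem 3}
Let a tilde denote multiplication by $e^{j45^\circ}$, so that $Q_g=\re(\tilde E^T\tilde I)$. Put $\rho:=(\alpha+\beta)/2$, $d:=(\alpha-\beta)/2$ and $A:=Z-\diag d$. Then $A=A^T$. At the steady state, Lemma 1 gives
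\begin{equation}\label{selfdual}
y:=\tilde E+A\tilde I,\qquad y_k=\tilde V_k-d_k\tilde I_k=\rho_k\tilde I_k^* .
\end{equation}
For arbitrary currents $I'$, define the Lagrangian
\begin{align}
L(I')&:=\sum_k\frac{|V_k'-d_kI_k'|^2-\rho_k^2|I_k'|^2}{2\rho_k}+Q_g'\notag\\
&=\sum_k\frac{|V_k'|^2-(\alpha_k-\beta_k)P_k'-\alpha_k\beta_k|I_k'|^2}{\alpha_k+\beta_k}+Q_g' .\label{lag}
\end{align}

\textbf{Stationarity.} Write $\tilde I'=\tilde I+h$. By (\ref{selfdual}), the part of $L(I')-L(I)$ that is linear in $h$ is
\[
\re\big(\tilde I^TAh-y^Th+\tilde E^Th\big).
\]
It vanishes because $A=A^T$. With $D:=\diag\rho$, $g:=D^{1/2}h$ and $S:=D^{-1/2}AD^{-1/2}$, what remains is
\begin{equation}\label{second}
L(I')-L(I)=\tfrac12\big(\|Sg\|^2-\|g\|^2\big).
\end{equation}

\textbf{Concavity.} The quadratic form of $H$ at the vector $(\re h,-\im h)$ equals $\|g\|^2-\re(g^TSg)$. Since $g$ may be multiplied by any unit scalar, $H\succeq0$ gives $|g^TSg|\le\|g\|^2$ for all $g$. For unit vectors $f$ and $g$, the symmetry of $S$ then gives
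\begin{align*}
4|f^TSg|&=\big|(f+g)^TS(f+g)-(f-g)^TS(f-g)\big|\\
&\le\|f+g\|^2+\|f-g\|^2=4 .
\end{align*}
Thus $\|S\|\le1$, and (\ref{second}) is nonpositive. If $H\succ0$, the same argument gives $\|S\|<1$, and (\ref{second}) is negative for $I'\neq I$.

\textbf{Optimality.} For feasible $I'$, (\ref{slack}) gives $(\alpha_k-\beta_k)(P_k'-P_k)\le0$ and $\alpha_k\beta_k(|I_k'|^2-|I_k|^2)\le0$. Let $\epsilon_k:=|V_k'|-|V_k|$. Then (\ref{lag}) yields
\begin{equation}\label{strong}
\sum_kw_k\Big(\epsilon_k+\frac{\epsilon_k^2}{2|V_k|}\Big)+Q_g'-Q_g\le L(I')-L(I)\le0 .
\end{equation}
This proves Part 1). Part 2) is contained in Lemma 1. By (\ref{strong}), the gain of $I'$ in the fixed objective is at most
\[
\sum_k\Big((\oI_k-w_k)\epsilon_k-\frac{w_k\epsilon_k^2}{2|V_k|}\Big)\le\sum_k|V_k|\frac{(\oI_k-w_k)^2}{2w_k}.
\]
Part 3) follows, because $(1-t)^2/t\le(1-c)^2/c$ for $t\in[c,1/c]$. \qed

\section{Proofs of Theorem 4 and Theorem 5}
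We use two standard facts about a real symmetric matrix with nonpositive off-diagonal entries \cite{BP}.

F1) If it maps some positive vector to a positive vector, then it is positive definite.

F2) If it is positive definite, then its inverse is entrywise nonnegative.

\subsection{Proof of Theorem 4 Under C2}
Let $G:=R^{-1}$ and $C:=GX\ge0$. By F2, $R\ge0$, and so $X=RC=C^TR\ge0$. For a diagonal matrix $B\ge0$, let $W:=(B+R)^{-1}$. If $B\succ0$, then
\[
RW=(G+B^{-1})^{-1}B^{-1}\ge0
\]
by F2. By continuity, $RW\ge0$ for every diagonal $B\ge0$. Hence $XW=C^TRW\ge0$ and $K:=R+XWX\ge0$.

Suppose that $b=Bq$. Eliminating $q$ from (\ref{real}) gives
\begin{equation}\label{elim}
a=a^0+XWb^0+Kp ,
\end{equation}
where $a^0,b^0>0$ because $|\delta_k|<45^\circ$.

\textbf{Existence.} Apply Kakutani's theorem on $\Omega$ as in Appendix A, now with Code B evaluated at $(\max\{a_k,a_k^0\},b_k)$. At a fixed point, Lemma 1 gives $p>0$ and $b=Bq$ with $B=\diag\beta\ge0$. By (\ref{elim}), $a\ge a^0$. The truncation is thus inactive, and the fixed point is a steady state.

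\textbf{Definiteness.} At any steady state, (\ref{elim}) gives $(\diag\alpha-K)p>0$. By F1, $\diag\alpha-K\succ0$. This matrix is the Schur complement of $B+R\succ0$ in $H$, so $H\succ0$. \qed

\emph{The examples of Section V-C.} First let every bus other than the source carry an inverter. In both examples $G$ is a grounded Laplacian. With a common R/X ratio, $C$ is a nonnegative multiple of the identity. On a radial feeder, column $l$ of $C$ lists the injections that send the current $x_e/r_e$ toward the source through each line $e$ on the path from $l$. They are nonnegative if $x_e/r_e$ does not increase away from the source.

Now let only the buses in $\mathcal S$ carry inverters, and let $\mathcal T$ be the others. Then
\begin{align*}
(R_{\mathcal{SS}})^{-1}&=G_{\mathcal{SS}}-G_{\mathcal{ST}}(G_{\mathcal{TT}})^{-1}G_{\mathcal{TS}},\\
(R_{\mathcal{SS}})^{-1}X_{\mathcal{SS}}&=C_{\mathcal{SS}}-G_{\mathcal{ST}}(G_{\mathcal{TT}})^{-1}C_{\mathcal{TS}} .
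\end{align*}
By F2, both sign conditions are preserved.

\subsection{Proof of Theorem 5, Part 1)}
Let $\vartheta_0:=\varphi_0+\delta\in(0,90^\circ)$. On the state rectangle,
\begin{align*}
a&=V_g\cos\vartheta_0+zm\cos(\varphi-\omega)>0,\\
b&=V_g\sin\vartheta_0+zm\sin(\varphi-\omega),\\
P&=rm^2+V_gm\cos(\vartheta_0+\omega).
\end{align*}

\textbf{Monotonicity.} For $m>0$ we have $\partial P/\partial\omega<0$. For Code B, $|V|\ge a\ge V_g/\sqrt2$, so $\partial\omega_{\rm ref}/\partial\omega=\re(E/V)-1<1$. For both codes, $\dot\omega$ is therefore formed by medians from smooth functions with negative $\omega$-derivatives. Also,
\[
\tau\dot m/m=\med\{-1,\ b/m,\ \oI/m-1\}
\]
is nonincreasing in $m$.

\textbf{Equilibria.} Since $b>0$ at $m=0$, an equilibrium has $m>0$ and $b\ge0$, with $m=\oI$ if $b>0$. At $\omega=90^\circ$ we have $P\le0$ and $\omega_{\rm ref}<\omega$, so $u<0$ and the point is not an equilibrium. At $\omega=0$ we have $P>0$ and $\omega_{\rm ref}\ge\omega$, so $u\ge0$. It follows that $u=0$ at every equilibrium. This means that the power limits hold, that $\omega>\omega_{\rm ref}$ implies $P=\oP$, and that $\omega<\omega_{\rm ref}$ implies $P=\uP$.

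If $b=0$, then $\omega>\varphi>\omega_{\rm ref}=0$. So $p=\oP/a$, which solves both (\ref{codeA}) and (\ref{codeB}).

If $b>0$ and Code B is used, the conditions above say that $\sigma=\vartheta+\omega$ is the admissible angle nearest to $2\vartheta$. This is the maximizer found in Lemma 1.

If $b>0$ and Code A is used, then either $p=\oI$, or $p,q>0$ and $P=\oP$. In the latter case, $(1,0)$ is a positive combination of the active normals $(p,q)$ and $(a,-b)$. In both cases $p$ is maximal. Hence every equilibrium is a steady state of the code.

\textbf{Uniqueness.} Two equilibria with the same $m$ coincide, by monotonicity in $\omega$. Suppose $m_1<m_2$. Then $b_1=0$ and $P_1=\oP$. Since $b_2\ge0$,
\[
\sin(\omega_2-\varphi)\le\frac{V_g\sin\vartheta_0}{zm_2}<\frac{V_g\sin\vartheta_0}{zm_1}=\sin(\omega_1-\varphi).
\]
So $\omega_2<\omega_1$ and $P_2/m_2>P_1/m_1>0$. This gives $P_2>\oP$, which is impossible.

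\textbf{Convergence.} Fix $0<m_0<\min\{\oI,V_g\sin\vartheta_0/z\}$. Every trajectory enters and remains in $[m_0,\oI]\times[0,\pi/2]$, where the vector field is Lipschitz. By monotonicity, the field divided by $m$ has negative divergence almost everywhere. The flow thus strictly decreases the measure $dm\,d\omega/m$ of every region, so no invariant closed curve can enclose one. This excludes periodic and homoclinic orbits. By the Poincar\'e--Bendixson theorem, every trajectory converges to the unique equilibrium. \qed

\subsection{Proofs of Theorem 5, Part 2), and Theorem 4 Under C1}
Put $\xi_k:=45^\circ-\omega_k$. Then $I_k=-jm_ke^{j\xi_k}$ and
\begin{gather*}
V_k=E_k+\sum\nolimits_l\gamma_{kl},\qquad\gamma_{kl}:=(X_{kl}-jR_{kl})m_le^{j\xi_l},\\
P_k=-m_k\im(V_ke^{-j\xi_k})=m_k|V_k|\sin(\xi_k-\theta_k).
\end{gather*}
Let $\mathcal B$ be the box in which $0\le m_k\le\oI_k$ and $|\xi_k|\le30^\circ$ for all $k$. Note that C1 implies $|\delta_k|<30^\circ$.

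\textbf{Invariance.} For $s=\pm1$, the quantity $s\im(e^{js30^\circ}\gamma_{kl})$ equals
\[
m_l\big[X_{kl}\sin(30^\circ+s\xi_l)-sR_{kl}\cos(30^\circ+s\xi_l)\big],
\]
which is at least $-\hat R_{kl}\oI_l$ on $\mathcal B$. By (\ref{C1}), $s\im(e^{js30^\circ}V_k)>0$ for both signs. Thus $|\theta_k|<30^\circ$ on $\mathcal B$.

On $\mathcal B$, the sign of $\dot\xi_k$ is that of $\med\{\uP_k-P_k,\,-\theta_k-\xi_k,\,\oP_k-P_k\}$. At $\xi_k=30^\circ$ the first two entries are nonpositive, and at $\xi_k=-30^\circ$ the last two are positive. So $\mathcal B$ is forward invariant. By compactness, $b_k$ has a positive lower bound on $\mathcal B$. Hence $m_k\to\oI_k$ exponentially.

\textbf{Contraction.} For $|\psi|\le30^\circ$,
\begin{align*}
\re(\gamma_{kl}e^{-j\psi})&=m_l\big[X_{kl}\cos(\xi_l-\psi)+R_{kl}\sin(\xi_l-\psi)\big]\\
&\ge-\tfrac{\sqrt3}{2}\hat R_{kl}\oI_l .
\end{align*}
Since $\sqrt3\sin(30^\circ-|\delta_k|)\le\cos(30^\circ+|\delta_k|)$, C1 gives
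\begin{multline}\label{dom}
\re(V_ke^{-j\psi})-\sum\nolimits_l|\re(\gamma_{kl}e^{-j\psi})|\\
\ge|E_k|\cos(30^\circ+|\delta_k|)-\sqrt3\sum\nolimits_l\hat R_{kl}\oI_l>0 .
\end{multline}
Let $f_k(\xi)$ be the value of $\tau_k\dot\xi_k$ when $m=\oI$. It is formed by medians from the smooth functions $-\theta_k-\xi_k$, $\text{const}-P_k$ and $\text{const}-\xi_k$. We have
\begin{align*}
\partial\theta_k/\partial\xi_l&=\re(\gamma_{kl}e^{-j\theta_k})/|V_k|,\\
-\partial P_k/\partial\xi_l&=\oI_k\big[\re(\gamma_{kl}e^{-j\xi_k})-\mathbf 1_{l=k}\re(V_ke^{-j\xi_k})\big].
\end{align*}
Apply (\ref{dom}) with $\psi=\theta_k$ and with $\psi=\xi_k$. By compactness, there is $\mu>0$ such that each of these smooth functions $g$ satisfies $\partial_kg+\sum_{l\ne k}|\partial_lg|\le-\mu$ on the cube $|\xi_l|\le30^\circ$. By the mean value theorem,
\[
\xi_k-\xi_k'=\|\xi-\xi'\|_\infty\ \Rightarrow\ g(\xi)-g(\xi')\le-\mu\|\xi-\xi'\|_\infty .
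\]
Medians preserve this inequality, so it also holds for $f_k$.

By the signs on the faces of the cube and the Poincar\'e--Miranda theorem, $f$ has a zero $\xi^\circ$ there. The upper Dini derivative along a trajectory in $\mathcal B$ satisfies
\[
D^+\|\xi-\xi^\circ\|_\infty\le-\frac{\mu}{\max_k\tau_k}\|\xi-\xi^\circ\|_\infty+\Lambda\|\oI-m\|_\infty
\]
for a Lipschitz constant $\Lambda$. Hence $(m,\xi)\to(\oI,\xi^\circ)$ exponentially. At the limit, $u_k=0$, $m_k=\oI_k$ and $a_k,b_k>0$. As in the previous subsection, it is a steady state of Code B.

\textbf{Definiteness.} At this steady state $p,q>0$. With entrywise absolute values, let
\[
M:=\begin{bmatrix}\diag\alpha-|R|&-|X|\\-|X|&\diag\beta\end{bmatrix}.
\]
By (\ref{real}),
\[
M\begin{bmatrix}p\\q\end{bmatrix}=\begin{bmatrix}a^0-2R^-p-2X^-q\\b^0-Rq-2X^-p\end{bmatrix}.
\]
This vector is positive by (\ref{C1}), because $a_k^0$ and $b_k^0$ are at least $|E_k|\sin(45^\circ-|\delta_k|)$. By F1, $M\succ0$. Since $R\succeq0$, every real $y\ne0$ satisfies $y^THy\ge|y|^TM|y|>0$. Thus $H\succ0$, and Theorem 3 shows that the steady state is the unique global optimum of N-DVS. \qed

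\end{document}
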